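\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AP}[1]{$\mathcal{P}$.#1}
\newcommand{\AK}[1]{$\mathcal{K}$.#1}
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}

\title{Short Proofs in the Asymptotic Spectral Theory of Spatial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ng and Yau that the Fourier coefficients of a $2$-stable random field on $\Z^2$ are asymptotically normal, uniformly over the Fourier frequencies. A covariance form of the Efron--Stein inequality is applied directly to complex exponentials, and a single boundary sum then controls both the dependence and the variance. The field is neither approximated nor truncated, and no central limit theorem is quoted. The same inequality gives a short proof of their uniform consistency theorem for kernel spectral density estimators, with a wider range of bandwidths.
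\end{abstract}

\section{Introduction}

Frequency domain inference for lattice data rests on two facts. The Fourier coefficients behave like independent normal variables, and smoothing the periodogram recovers the spectral density. Ng and Yau \cite{NY} established both for a broad class of nonlinear random fields, extending time series results of Shao and Wu \cite{SW}. Their Theorem 4.1, a central limit theorem that is uniform over the Fourier frequencies, is our main subject. We also reprove their Theorem 5.1 on uniform consistency. Their other results are not treated here.

The proof of the central limit theorem in \cite{NY} replaces the field by a finitely dependent one, truncates it, discards corridors between growing blocks, and applies the Berry--Esseen theorem. The shortest earlier route that we know is to compute the limiting variance and then use the theorem on weighted sums of Klicnarov\'a, Voln\'y and Wang \cite[Theorem 2.5]{KVW}, which builds on \cite{BD,EVW} and covers more general weights and fields. That proof also constructs a finitely dependent field and estimates the error. It then delegates normality to Heinrich's central limit theorem for finitely dependent arrays \cite{Hei}. The martingale approximations of \cite{Bjo,PZ} need weaker dependence conditions, but they concern almost every fixed frequency, whereas here the frequencies move with the sample.

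Our proof removes both the approximation and the limit theorem that follows it. We cut the sample into adjacent rectangles of bounded size and estimate the characteristic function of the original sum, one rectangle at a time. This is the scheme that Newman \cite{New} used for associated fields; see \cite{BDLR,BS} for related arguments under other covariance conditions. In place of association we use a covariance form of the Efron--Stein inequality \cite{ES}, proved by the martingale calculation found in \cite{Wu} and \cite[Lemma 1 and Proposition 2]{EVW}. Neither ingredient is new. The observation made here is that they fit together: the inequality applies to $e^{i\theta U}$ as readily as to $U$, and the resulting boundary sum also bounds the error in the variance.

For uniform consistency under geometric-moment contraction, \cite{NY} uses cumulant estimates, four families of blocks, truncation, a frequency grid and Bernstein's inequality. That route also yields a rate for the lag-window estimator, which is not part of the theorem and which we do not recover. The bandwidth condition of the theorem makes the number of lags small compared with the square root of the sample size, so a variance bound at each lag is enough. Summing errors lag by lag is a classical device; see \cite{Rob} and the proof of Theorem 5.1(a) in \cite{NY}.

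Sections \ref{sec:setting} and \ref{sec:ass} fix the notation and hypotheses. Sections \ref{sec:clt} and \ref{sec:cons} state the two theorems, which keep their numbers from \cite{NY}. All proofs are in Section \ref{sec:proofs}, and the central limit theorem needs only Section \ref{sec:proofclt}.

\section{Setting and Notation}\label{sec:setting}

For a vector $a$, let $\|a\|$ be its maximum norm and $\|a\|_p$ its $\ell^p$ norm. The inner product is $a'b$, while $ab$ and $a/b$ are taken coordinatewise. For random variables, $\|\cdot\|_p$ is the $\mathbb{L}^p$ norm, and $\Cov(U,W)=\E(UW)-\E U\,\E W$, without conjugation in the complex case.

A real stationary field $\{V(t):t\in\Z^2\}$ with mean $\mu$ is observed on $T=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$. We write $T\to\infty$ when $\min(d_1,d_2)\to\infty$, and $r\equiv s$ for coordinatewise congruence modulo $d=(d_1,d_2)$. Put $X(t)=V(t)-\mu$ and $\gamma(r)=\E(X(0)X(r))$. When $\gamma$ is absolutely summable, the spectral density is
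\[
f(\lambda)=\frac1{4\pi^2}\sum_{r\in\Z^2}\gamma(r)e^{-ir'\lambda}=\frac1{4\pi^2}\sum_{r\in\Z^2}\gamma(r)\cos(r'\lambda).
\]

\subsection{Fourier Coefficients}

At the frequency $\lambda_j=2\pi j/d$, $j\in\Z^2$, the real Fourier coefficients $x(j)$ and $y(j)$ are given by
\[
x(j)+iy(j)=|T|^{-1/2}\sum_{t\in T}V(t)e^{-i\lambda_j't}.
\]
We repeatedly use the orthogonality relation
\begin{equation}\label{orth}
|T|^{-1}\sum_{t\in T}e^{i\lambda_j't}=\mathbf 1_{\{j\equiv0\}}.
\end{equation}
It shows in particular that $V$ may be replaced by $X$ in $x(j)$ and $y(j)$ when $j\not\equiv0$. Let $N\subset T$ contain one index from each pair $\{j,-j\}$ of distinct residues modulo $d$, and no other indices. The set $N$ of \cite{NY} is such a choice. Thus
\begin{equation}\label{N}
j+\tilde\jmath\not\equiv0\qquad\text{for all }j,\tilde\jmath\in N,\text{ equal or not.}
\end{equation}

\subsection{Kernel Spectral Density Estimators}

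The periodogram is $I(j)=x^2(j)+y^2(j)$ for $j\not\equiv0$, and $I(j)=0$ for $j\equiv0$. As in \cite{NY}, the bandwidth $h=(h_1,h_2)$ depends on $T$ and always satisfies $h_1,h_2\to0$ and $h_1d_1,h_2d_2\to\infty$. We write $|h|=h_1h_2$. For a kernel $K$, the estimator is
\[
\widehat f_T(\lambda)=\frac{\sum_{j\in\Z^2}K((\lambda-\lambda_j)/h)\,I(j)}{4\pi^2\sum_{j\in\Z^2}K(\lambda_j/h)}.
\]
We also need $\bar X=|T|^{-1}\sum_{t\in T}X(t)$ and the sample autocovariances
\[
R(r)=|T|^{-1}\sum_{t:\ t,\,t+r\in T}X(t)X(t+r).
\]

\section{Assumptions}\label{sec:ass}

The labels are those of \cite{NY}, and we list only the assumptions that we use. In particular, their condition \AP1 on the relative growth of $d_1$ and $d_2$ is never needed.

\subsection{Assumptions on the random field}

\begin{assumption}{\AP2}
$\sum_r|\gamma(r)|<\infty$.
\end{assumption}

\begin{assumption}{\AP3}
$f_*:=\inf_\lambda f(\lambda)>0$.
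\end{assumption}

\begin{assumption}{\AP4($v$)}
With $0<v\le1/2$, at least one of the following holds:
\[
\text{\rm(i)}\ \ \sup_r|R(r)-\E R(r)|=O_p(|T|^{-v});\qquad
\text{\rm(ii)}\ \ \sup_r\E|R(r)-\E R(r)|=O(|T|^{-v}).
\]
\end{assumption}

\begin{rem}
In \cite{NY} this is phrased as an $O_p$ bound holding uniformly in $r$, and the bound is taken outside a sum over all lags. We allow both readings (i) and (ii), each of which justifies that step. We make no claim under mere tightness at each lag. The assumption is a hypothesis only of Theorem \ref{thm:cons}(a).
\end{rem}

The next two assumptions include the representation $X(t)=G(\varepsilon_{t-s}:s\in\Z^2)$, where $G$ is measurable and the $\varepsilon_l$ are i.i.d. Let $\{\widetilde\varepsilon_l\}$ be an independent copy of $\{\varepsilon_l\}$. For a function $U$ of the innovations, let $U^{(l)}$ be the result of replacing $\varepsilon_l$ by $\widetilde\varepsilon_l$, and put $\delta_{t,p}=\|X(t)-X(t)^{(0)}\|_p$. The first assumption is the $p$-stability of \cite{EVW,Wu}, and the second is geometric-moment contraction.

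\begin{assumption}{\AP6($p$)}
$X(0)\in\mathbb L^p$ and $\Delta_p:=\sum_t\delta_{t,p}<\infty$.
\end{assumption}

\begin{assumption}{\AP7}
Let $X^\dagger(t)$ be obtained from $X(t)$ by replacing $\varepsilon_{t-s}$ with $\widetilde\varepsilon_{t-s}$ whenever $\|s\|\ge\|t\|$. There are $\alpha,C>0$ and $\rho\in(0,1)$ such that $\E|X(t)-X^\dagger(t)|^\alpha\le C\rho^{\|t\|}$ for all $t$.
\end{assumption}

\subsection{Assumptions on the kernel}

Let $k(x)=\int_{\R^2}K(\lambda)e^{ix'\lambda}\,d\lambda$.

\begin{assumption}{\AK1}
$K$ is nonnegative and even, $\int K=1$, and
$\kappa_T:=\frac{4\pi^2}{|h||T|}\sum_{j\in\Z^2}K(\lambda_j/h)\to1$.
\end{assumption}

\begin{assumption}{\AK3}
$|k(x)|\le\psi(\|x\|)$ for a nonincreasing $\psi$ with $\int_{\R^2}\psi(\|x\|)\,dx<\infty$.
\end{assumption}

\begin{assumption}{\AK4}
$k$ is Lipschitz and vanishes outside $[-1,1]^2$.
\end{assumption}

Under \AK3 or \AK4 the function $k$ is integrable. As in \cite[Remark 3.1]{NY}, $K$ is then understood to be its continuous version, $K(\lambda)=(4\pi^2)^{-1}\int k(x)e^{-ix'\lambda}\,dx$.

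\section{Asymptotic Normality of Fourier Coefficients}\label{sec:clt}

For $j\in N$, define the standardized coefficients
\[
\widetilde s_T(j,1)=\frac{x(j)}{\sqrt{2\pi^2f(\lambda_j)}},\qquad
\widetilde s_T(j,2)=\frac{y(j)}{\sqrt{2\pi^2f(\lambda_j)}},
\]
and let $\Phi$ be the standard normal distribution function.

\begin{thm}[Ng and Yau]\label{thm:clt}
Assume \AP3 and \AP6($p$) for some $p\ge2$, and fix $q\ge1$. As $T\to\infty$,
\[
\sup\Big|\mathbb P\big(c_1\widetilde s_T(a_1)+\dots+c_q\widetilde s_T(a_q)\le z\big)-\Phi(z)\Big|\to0,
\]
where the supremum is over distinct $a_1,\dots,a_q\in N\times\{1,2\}$, all $c\in\R^q$ with $\|c\|_2=1$, and all $z\in\R$.
\end{thm}

The statement in \cite{NY} assumes \AP1 and \AP2 as well. The latter follows from \AP6($p$), by \eqref{Gamma} below, so $f$ is well defined.

\begin{example}[Linear Fields]\label{ex:lin}
Let $X(t)=\sum_sg_s\varepsilon_{t-s}$, with centered innovations of variance one and $\sum_s|g_s|<\infty$. Then $\delta_{t,2}=\sqrt2\,|g_t|$, and the theorem applies whenever $\sum_sg_se^{-is'\lambda}$ has no zeros.
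\end{example}

\section{Uniform Consistency of Kernel Spectral Density Estimators}\label{sec:cons}

\begin{thm}\label{thm:cons}
Assume \AP2, \AK1, and either \AK3 or \AK4. Then
\[
\max_{\lambda\in[0,2\pi]^2}|\widehat f_T(\lambda)-f(\lambda)|\xrightarrow{p}0
\]
in each of the following cases:
\begin{itemize}
\item[(a)] \AP4($v$) holds and $|h||T|^v\to\infty$;
\item[(b)] \AP7 holds, $\E|V(0)|^\phi<\infty$ for some $\phi>4$, and $|h||T|^{1/2}\to\infty$.
\end{itemize}
\end{thm}

Part (a) is Theorem 5.1(a) of \cite{NY}. Their part (b) requires $4<\phi\le8$ and $|h|^{-1}=O(|T|^\eta)$ for some $\eta<(\phi-4)/\phi$. Since $(\phi-4)/\phi\le1/2$, this implies our bandwidth condition. Their further hypotheses \AP3 and \AP6($p$) need not be imposed.

\begin{example}[Linear Fields]
In Example \ref{ex:lin}, let $g_s$ decay geometrically and let $\E|\varepsilon_0|^5<\infty$. Part (b) then allows $|h|^{-1}=o(|T|^{1/2})$, whereas the condition of \cite{NY} with $\phi=5$ requires $\eta<1/5$.
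\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:clt} with a lemma}\label{sec:proofclt}

For a complex square-integrable function $U$ of the innovations, put $\partial_l(U)=\|U-U^{(l)}\|_2$. Each $\partial_l$ is a seminorm. By stationarity and the inequality $|e^{iu}-e^{iw}|\le|u-w|$,
\begin{equation}\label{rules}
\partial_l(X(t))=\delta_{t-l,2},\qquad \partial_l(e^{i\theta U})\le|\theta|\,\partial_l(U)\quad\text{for real $\theta$ and $U$}.
\end{equation}

\begin{lem}\label{lem:cov}
For complex square-integrable functions $U$ and $W$ of the innovations,
\[
|\Cov(U,W)|\le\sum_{l\in\Z^2}\partial_l(U)\,\partial_l(W).
\]
\end{lem}

\begin{proof}
List $\Z^2$ as $l_1,l_2,\dots$, and let $\mathcal F_n=\sigma(\varepsilon_{l_1},\dots,\varepsilon_{l_n})$, with $\mathcal F_0$ trivial. By independence,
\[
U_n:=\E(U\mid\mathcal F_n)-\E(U\mid\mathcal F_{n-1})=\E(U-U^{(l_n)}\mid\mathcal F_n),
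\]
so $\|U_n\|_2\le\partial_{l_n}(U)$. The same holds for $W$. We have $U-\E U=\sum_nU_n$ in $\mathbb L^2$, and martingale differences with different indices are orthogonal. Hence $\Cov(U,W)=\sum_n\E(U_nW_n)$. Apply the Cauchy--Schwarz inequality to each term.
\end{proof}

Put $\Gamma(r)=\sum_l\delta_{l,2}\,\delta_{l+r,2}$. Under \AP6($p$) with $p\ge2$, the lemma gives
\begin{equation}\label{Gamma}
|\gamma(r)|\le\Gamma(r),\qquad\sum_r\Gamma(r)=\Delta_2^2\le\Delta_p^2<\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take any sequence $T\to\infty$, choose $a_1,\dots,a_q$ and $c$ arbitrarily for each $T$, and let $S$ be the resulting linear combination. It suffices to show that $\E e^{i\theta S}\to e^{-\theta^2/2}$ for each real $\theta$. Indeed, L\'evy's continuity theorem then gives $\mathbb P(S\le z)\to\Phi(z)$, uniformly in $z$ because $\Phi$ is continuous, and the choices were arbitrary.

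\medskip\noindent\emph{The weights.}
We have $S=|T|^{-1/2}\sum_{t\in T}b(t)X(t)$, where
\[
b(t)=\operatorname{Re}\sum_{j\in N}\frac{\zeta_je^{i\lambda_j't}}{\sqrt{2\pi^2f(\lambda_j)}},\qquad t\in\Z^2,
\]
and $\operatorname{Re}\zeta_j$, $\operatorname{Im}\zeta_j$ are the coefficients of $\widetilde s_T(j,1)$, $\widetilde s_T(j,2)$ in $S$. At most $q$ of the $\zeta_j$ are nonzero and $\sum_j|\zeta_j|^2=1$, so $b(t)^2\le A:=q/(2\pi^2f_*)$. By \eqref{orth} and \eqref{N},
\begin{equation}\label{one}
\sum_{r\in\Z^2}\gamma(r)\,\frac1{|T|}\sum_{s\in T}b(s)b(s+r)
=\sum_{r\in\Z^2}\gamma(r)\sum_{j\in N}\frac{|\zeta_j|^2\cos(\lambda_j'r)}{4\pi^2f(\lambda_j)}=1.
\end{equation}

\medskip\noindent\emph{The boundary sum.}
Fix an integer $m\ge1$. Once $d_1,d_2\ge m$, partition $T$ into rectangles $B_1,\dots,B_n$ whose sides have between $m$ and $2m$ points. The proportion of points $s\in B_\nu$ with $s+r\notin B_\nu$ is at most $\min(1,\|r\|_1/m)$. Therefore
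\begin{equation}\label{boundary}
\frac A{|T|}\sum_{\nu=1}^n\ \sum_{s\in B_\nu}\ \sum_{t\in\Z^2\setminus B_\nu}\Gamma(t-s)
\ \le\ \beta_m:=A\sum_r\Gamma(r)\min\Big(1,\frac{\|r\|_1}m\Big),
\end{equation}
and $\beta_m\to0$ as $m\to\infty$, by \eqref{Gamma} and dominated convergence. Put
\[
Y_\nu=|T|^{-1/2}\sum_{t\in B_\nu}b(t)X(t),\qquad\sigma_\nu^2=\E Y_\nu^2,\qquad\sigma^2=\sum_{\nu=1}^n\sigma_\nu^2.
\]
Then $\sigma^2$ consists of those terms on the left of \eqref{one} for which $s$ and $s+r$ lie in the same rectangle. The other terms are bounded by \eqref{boundary}, so $|\sigma^2-1|\le\beta_m$.

\medskip\noindent\emph{The characteristic function.}
Let $S_\nu=Y_1+\dots+Y_\nu$, so that $S_0=0$ and $S_n=S$. We have
\[
\E e^{i\theta S_\nu}=\E e^{i\theta S_{\nu-1}}\,\E e^{i\theta Y_\nu}+\Cov(e^{i\theta Y_\nu},e^{i\theta S_{\nu-1}}).
\]
Characteristic functions have modulus at most one, so induction on $\nu$ gives
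\begin{equation}\label{tele}
\big|\E e^{i\theta S}-e^{-\theta^2\sigma^2/2}\big|
\le\sum_{\nu=1}^n\big|\Cov(e^{i\theta Y_\nu},e^{i\theta S_{\nu-1}})\big|
+\sum_{\nu=1}^n\big|\E e^{i\theta Y_\nu}-e^{-\theta^2\sigma_\nu^2/2}\big|.
\end{equation}
By Lemma \ref{lem:cov} and \eqref{rules}, the $\nu$th term of the first sum is at most
\[
\theta^2\sum_l\partial_l(Y_\nu)\,\partial_l(S_{\nu-1})
\le\frac{\theta^2A}{|T|}\sum_{s\in B_\nu}\sum_{t\notin B_\nu}\sum_l\delta_{s-l,2}\,\delta_{t-l,2}.
\]
The innermost sum is $\Gamma(t-s)$. By \eqref{boundary}, the first sum in \eqref{tele} is thus at most $\theta^2\beta_m$.

For the second sum, each $B_\nu$ lies in a translate of $\{1,\dots,2m\}^2$. Hence $|T|^{1/2}|Y_\nu|$ is bounded by a variable distributed as
\[
Z=A^{1/2}\sum_{t\in\{1,\dots,2m\}^2}|X(t)|\in\mathbb L^2.
\]
Since $\E Y_\nu=0$ and $|e^{iu}-1-iu+u^2/2|\le\min(u^2,|u|^3)$, dominated convergence gives
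\[
\max_\nu\Big|\E e^{i\theta Y_\nu}-1+\frac{\theta^2\sigma_\nu^2}2\Big|
\le\frac1{|T|}\,\E\min\big(|\theta Z|^2,\ |T|^{-1/2}|\theta Z|^3\big)=o(|T|^{-1}).
\]
Also $\sigma_\nu^2\le\E Z^2/|T|$, so $e^{-\theta^2\sigma_\nu^2/2}=1-\theta^2\sigma_\nu^2/2+O(|T|^{-2})$ uniformly in $\nu$. As $n\le|T|$, the second sum in \eqref{tele} tends to zero. Together with $|\sigma^2-1|\le\beta_m$, this yields
\[
\limsup_{T\to\infty}\big|\E e^{i\theta S}-e^{-\theta^2/2}\big|\le\tfrac32\,\theta^2\beta_m.
\]
Let $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}(a) with a lemma}

For $n\in\Z^2$, let $M_n$ be the supremum of $|k|$ on the unit square $n+[0,1)^2$. Since $|k|\le1$, we have $M:=\sum_nM_n<\infty$. This is immediate under \AK4, and follows from the integral test under \AK3. Each unit square contains at most $(1+h_1^{-1})(1+h_2^{-1})$ points of any translate of the grid $h\Z^2$. In particular,
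\begin{equation}\label{lags}
\sum_r|k(hr)|=O(|h|^{-1}).
\end{equation}
The next lemma expresses $\widehat f_T$ exactly in terms of the sample autocovariances. These vanish outside $\Lambda=\{s\in\Z^2:|s_1|<d_1,\ |s_2|<d_2\}$.

\begin{lem}\label{lem:lag}
Assume \AK1 and either \AK3 or \AK4, and put $L_s(\lambda)=\sum_{r\equiv s}k(hr)e^{-ir'\lambda}$. Then
\[
4\pi^2\kappa_T\widehat f_T(\lambda)=\sum_{s\in\Lambda}R(s)L_s(\lambda)-\bar X^2\sum_{r\in\Z^2}k(hr)e^{-ir'\lambda}.
\]
\end{lem}

\begin{proof}
We first check that Poisson summation holds at every $\lambda$. By the preceding count, the series $\sum_rk(h(x+r))e^{-i(x+r)'\lambda}$ converges uniformly for $x\in[0,1]^2$. Its sum is continuous and $\Z^2$-periodic in $x$, with Fourier coefficients $4\pi^2|h|^{-1}K((\lambda+2\pi n)/h)\ge0$. The Fej\'er means of a continuous periodic function converge to it. Taking $x=0$ and using monotone convergence, we obtain
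\[
\frac{4\pi^2}{|h|}\sum_{n\in\Z^2}K\Big(\frac{\lambda+2\pi n}h\Big)=\sum_rk(hr)e^{-ir'\lambda}.
\]
Since $I$ is periodic modulo $d$, it follows that
\[
4\pi^2\kappa_T\widehat f_T(\lambda)=\frac1{|T|}\sum_{j\in T}I(j)\sum_rk(hr)e^{-ir'(\lambda-\lambda_j)}.
\]
Now substitute $I(j)=\sum_{s\in\Lambda}R(s)e^{-is'\lambda_j}-|T|\bar X^2\mathbf 1_{\{j\equiv0\}}$ and sum over $j$ by orthogonality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}(a)]
Put $w_s=\sum_{r\equiv s}|k(hr)|$ and $\tau_s=|T\cap(T-s)|/|T|$, so that $\E R(s)=\tau_s\gamma(s)$. By Lemma \ref{lem:lag}, $4\pi^2\max_\lambda|\kappa_T\widehat f_T(\lambda)-f(\lambda)|$ is at most
\begin{equation}\label{three}
\sum_{s\in\Lambda}w_s|R(s)-\E R(s)|+\bar X^2\sum_r|k(hr)|
+\sum_{s\in\Z^2}|\gamma(s)|\max_\lambda\big|\tau_sL_s(\lambda)-e^{-is'\lambda}\big|.
\end{equation}

Each residue class meets $\Lambda$ at most four times, so $\sum_{s\in\Lambda}w_s=O(|h|^{-1})$ by \eqref{lags}. The first term in \eqref{three} is therefore $O_p(|h|^{-1}|T|^{-v})=o_p(1)$. This is immediate under form (i) of \AP4($v$), and follows from Markov's inequality under form (ii).

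Since $\E\bar X^2\le|T|^{-1}\sum_r|\gamma(r)|$, the second term has expectation $O(|h|^{-1}|T|^{-1})=o(1)$.

For the third term, take $T$ so large that $h_1d_1,h_2d_2\ge1$. The points $hr$ with $r\equiv s$ then lie in distinct unit squares, so $|L_s|\le M$. For fixed $s$, those with $r\ne s$ satisfy
\[
\|hr\|\ge\min(h_1d_1,h_2d_2)-\|hs\|\to\infty.
\]
Their total contribution to $L_s$ is thus bounded by a vanishing tail of $\sum_nM_n$. As $k(hs)\to k(0)=1$ and $\tau_s\to1$, each summand of the third term tends to zero. It is also at most $(M+1)|\gamma(s)|$, so the third term tends to zero by dominated convergence.

The result follows because $\kappa_T\to1$ and $f$ is bounded.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}(b)}

\begin{proof}
By part (a), it suffices to verify form (ii) of \AP4($v$) with $v=1/2$.

Let $D(t)=X(t)-X^\dagger(t)$. Then $\|D(t)\|_\phi\le2\|X(0)\|_\phi$, and $\E|D(t)|^\alpha$ decays geometrically in $\|t\|$. So does $\|D(t)\|_4$. This is clear if $\alpha\ge4$. Otherwise, write $4=\omega\alpha+(1-\omega)\phi$ with $\omega\in(0,1)$ and use H\"older's inequality,
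\[
\E|D(t)|^4\le(\E|D(t)|^\alpha)^\omega\,(\E|D(t)|^\phi)^{1-\omega}.
\]
The variable $X^\dagger(t)$ does not involve $\varepsilon_0$. Replacing $\varepsilon_0$ by a fresh copy, independent of both innovation fields, therefore changes neither $X^\dagger(t)$ nor the law of $D(t)$. The triangle inequality gives $\delta_{t,4}\le2\|D(t)\|_4$, and hence $\Delta_4<\infty$.

As in \cite[Section 3.1]{EVW}, changing one factor at a time gives
\[
\partial_l\big(X(t)X(t+r)\big)\le\|X(0)\|_4\,(\delta_{t-l,4}+\delta_{t+r-l,4}).
\]
With $C_0=2\|X(0)\|_4\Delta_4$, it follows that $\sup_l\partial_l(R(r))\le C_0/|T|$ and $\sum_l\partial_l(R(r))\le C_0$. By Lemma \ref{lem:cov},
\[
\Var R(r)\le\sum_l\partial_l(R(r))^2\le C_0^2/|T|\qquad\text{for every }r\in\Z^2.
\]
Thus $\sup_r\E|R(r)-\E R(r)|\le C_0|T|^{-1/2}$, as required.
\end{proof}

\end{document}
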